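# The growth factor of the greedy Gauss-Seidel method for linear least squares problems

Claude

*Autonomous unpublished manuscript*

**Summary.** The greedy Gauss-Seidel (GGS) method of Zhang and Li reduces the energy norm of the error at every step, but its iterates can still move away from the solution. We ask how far. For every matrix of rank $d$, whatever its condition number and column norms, the $\ell_1$ length of the whole path is at most $3^d-1$ times the initial $\ell_1$ error. Examples reach $3^d/(432d^2)$, so the base 3 is optimal. For $n$ linearly independent columns, the worst growth of the error lies between $2^{n-2}$ and $3^n/2$. Under relaxation with a parameter tending to zero, it tends to exactly $2^{n-1}$. The greedy randomized coordinate descent method has no such bound, even for three columns.

**Keywords:** greedy Gauss-Seidel method, growth factor, matching pursuit, Kolmogorov width, linear least squares problem

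## 1 Introduction

Gauss-Seidel methods minimize $\|b-Ax\|_2^2$ by correcting one unknown at a time, and they differ in how that unknown is chosen. Leventhal and Lewis [1] sample it at random. The greedy randomized coordinate descent (GRCD) method of Bai and Wu [2] samples among the columns whose normalized correlation with the residual is large. The GGS method of Zhang and Li [3] takes the largest unnormalized correlation and uses column norms only to break ties. It is thus a form of the Gauss-Southwell rule [4], and for unit columns it is matching pursuit.

The theory in [3] concerns the energy norm. The experiments there start from $x_0=0$ and monitor a different quantity, the relative solution error
$$\mathrm{RES}=\|x_k-x_\star\|_2^2/\|x_\star\|_2^2 ,$$
which starts at 1 and need not decrease. How large can the solution error become along the way? Does GGS, like Gaussian elimination with partial pivoting [5], have a growth factor bounded in terms of the dimension alone?

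The estimates known to us do not decide this. Monotonicity of the energy norm gives $\mathrm{RES}\le\operatorname{cond}(A)^2$. Freund, Grigas and Mazumder [6] bound the $\ell_1$ norm of the iterates through the iteration number or the smallest positive eigenvalue of $A^TA$. The $O(1/k)$ estimate in [7] contains the diameter of a level set, which again depends on the conditioning. For matching pursuit, DeVore and Temlyakov [8] obtained a residual bound free of the conditioning. Sil'nichenko [9] improved its order to $k^{-0.182\ldots}$, and Klusowski and Siegel [10] proved this exponent optimal in infinite dimension. Path length bounds depending only on the dimension are known for Euclidean gradient descent [11], but there the distance to the solution does not increase.

Here we show that the growth factor of GGS is finite, and that for matrices of rank at most $d$ it equals $3^d$ up to a factor $O(d^2)$. The same argument bounds the energy norm of the error by $O(k^{-1/2})$, with a constant that is free of the conditioning and optimal to the same precision. For full column rank, we show that the largest possible RES lies between $4^{n-1}/10$ and $n9^n/4$. The exact base in this last statement is left open.

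Section 2 fixes the notation and shows that GRCD has unbounded growth. Section 3 proves the upper bounds, and Section 4 constructs the worst-case examples.

## 2 Notation and Preliminaries

Let $A\in\mathbb R^{m\times n}$ have nonzero columns $A_{(1)},\dots,A_{(n)}$, and let $b\in\mathbb R^m$. We write $z^{(j)}$ for the $j$th entry of $z$, $e_j$ for the $j$th unit vector, and $\mathbf 1$ for the vector of ones. Full column rank is not assumed, and $x_\star$ denotes any solution of $A^TAx=A^Tb$. With $r_k=b-Ax_k$, the method of [3] is the following.

**Algorithm 1** (GGS). For $k=0,1,2,\dots$, as long as $A^Tr_k\ne0$:

1. Among the indices maximizing $|A_{(j)}^Tr_k|$, take one with the shortest column and call it $j_k$.
2. Set $t_k=A_{(j_k)}^Tr_k/\|A_{(j_k)}\|_2^2$ and $x_{k+1}=x_k+t_ke_{j_k}$.

If the iteration stops, the sequence is continued as a constant. In the *relaxed* method, $t_k$ is multiplied by a parameter $\omega_k\in(0,2)$. Put
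$$z_k=x_\star-x_k,\qquad E_k=\|Az_k\|_2^2,\qquad \gamma_k=\|A^Tr_k\|_\infty,\qquad L_k=\|z_0\|_1+\sum_{i<k}|t_i| .$$
The majorant $L_k$ is the one used by DeVore and Temlyakov [8]. Since $A^Tr_k=A^TAz_k$, we have
$$\|z_k\|_1\le L_k,\qquad E_k\le\gamma_kL_k. \tag{1}$$
A relaxed step gives $E_k-E_{k+1}=(2-\omega_k)\gamma_k|t_k|$. Hence
$$E_k-E_{k+1}\ge\mu\,\gamma_k|t_k| \tag{2}$$
holds with $\mu=1$ for GGS, and with $\mu=2-\omega$ if all $\omega_k\le\omega$.

The Kolmogorov widths of the set of columns are
$$w_l=\min_{\dim W\le l}\ \max_j\ \operatorname{dist}(A_{(j)},W),\qquad l=0,1,2,\dots,$$
where $W$ ranges over subspaces of $\mathbb R^m$ and the distance is Euclidean. They are nonincreasing, with $w_0=\max_j\|A_{(j)}\|_2$ and $w_l=0$ for $l\ge\operatorname{rank}A$. Also, $w_l$ is at most the $(l+1)$st singular value of $A$.

GRCD uses the same update as Algorithm 1, but draws $j_k$ from the indices satisfying
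$$\frac{|A_{(j)}^Tr_k|^2}{\|A_{(j)}\|_2^2}\ge\frac12\left(\max_i\frac{|A_{(i)}^Tr_k|^2}{\|A_{(i)}\|_2^2}+\frac{\|A^Tr_k\|_2^2}{\|A\|_F^2}\right). \tag{3}$$
Consider
$$A=\begin{pmatrix}1&0&\varepsilon\\0&1&\varepsilon\\0&0&\varepsilon\end{pmatrix},\qquad b=x_\star=(1,1,0)^T,\qquad x_0=0 .$$
At $k=0$ the left side of (3) takes the values $1,1,4/3$, and the right side exceeds 1. So GRCD must select the third column, which gives $\mathrm{RES}=1+2/(9\varepsilon^2)$ after one step. Its growth is therefore unbounded already for $n=3$.

## 3 A Growth Bound for the Greedy Gauss-Seidel Method

Suppose the columns lie close to an $l$-dimensional subspace but not to any subspace of lower dimension. Then a large residual must correlate well with some column, and by (2) the method removes it at a small cost in $\ell_1$ length. We show that passing from one width to the next multiplies $L_k$ by at most 3, however far apart the two widths are. Widths have been used to analyze a different greedy algorithm, for reduced bases, where an exponential factor also appears [12].

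**Theorem 1.** *Let $A$ have rank $d$. For every $x_0$, the GGS iterates converge to a least squares solution, and*
$$\sum_{k\ge0}\|x_{k+1}-x_k\|_1\le(3^d-1)\,\|x_0-x_\star\|_1 . \tag{4}$$
*For all integers $k,l\ge0$,*
$$\|Az_k\|_2>3^lw_l\|z_0\|_1\quad\Longrightarrow\quad\|z_k\|_1<3^l\|z_0\|_1, \tag{5}$$
*and*
$$\|Az_k\|_2\le3^l\max\Big\{w_l,\ \frac{w_0}{\sqrt{k+1}}\Big\}\,\|z_0\|_1 . \tag{6}$$
*If $A$ has full column rank, then for all $k$,*
$$\|x_k-x_\star\|_1\le\tfrac12\,3^n\,\|x_0-x_\star\|_1 . \tag{7}$$

**Proof.** Assume $E_0>0$, since otherwise no step is taken. We work with a general $\mu\in(0,2]$ in (2) and put $q=1+2/\mu$, so that $q=3$ for GGS. For $l\ge1$ let $\delta_l=(w_{l-1}^2-w_l^2)^{1/2}$.

*Step 1.* We show that if $l\ge1$ and $E_k>w_l^2L_k^2$, then
$$\gamma_k+w_l^2L_k\ \ge\ \delta_l\,\big(E_k-w_l^2L_k^2\big)^{1/2}. \tag{8}$$
Let $W$ attain $w_l$, let $Q$ be the orthogonal projector onto $W^\perp$, and put $y=Az_k$. Every column satisfies $\|QA_{(j)}\|_2\le w_l$, so $\|Qy\|_2\le w_lL_k$ by (1). The component $y'=y-Qy\in W$ therefore satisfies
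$$\|y'\|_2^2\ge E_k-w_l^2L_k^2>0 .$$
Let $u=y'/\|y'\|_2$. The subspace $W'=W\cap u^\perp$ has dimension at most $l-1$. Hence some column satisfies
$$w_{l-1}^2\le\operatorname{dist}(A_{(j)},W')^2=\|QA_{(j)}\|_2^2+(u^TA_{(j)})^2 ,$$
and so $|u^TA_{(j)}|\ge\delta_l$. For this column,
$$\gamma_k\ge|A_{(j)}^Ty|\ge|u^TA_{(j)}|\,\|y'\|_2-\|QA_{(j)}\|_2\|Qy\|_2\ge\delta_l\|y'\|_2-w_l^2L_k ,$$
which gives (8).

*Step 2.* Let $L_\infty=\sup_kL_k$, possibly infinite, and $\mathcal I=[L_0,L_\infty)$. Define $E(s)$ on $\mathcal I$ by linear interpolation of the values $E(L_k)=E_k$. This function is positive and decreasing. By (2), $E'(s)\le-\mu\gamma_k$ on $(L_k,L_{k+1})$. We prove by induction on $l$ that
$$E(s)\le w_l^2s^2\qquad\text{for all }s\in\mathcal I\text{ with }s\ge q^lL_0 . \tag{9}$$
For $l=0$ this follows from $E(s)\le E_0\le w_0^2L_0^2$.

Let $l\ge1$, and put $S=q^{l-1}L_0$ and $Z(s)=E(s)-w_l^2s^2$. Suppose that $Z(\bar s)>0$ for some $\bar s\in\mathcal I$ with $\bar s\ge qS$. Since $Z$ is decreasing, it is positive on $[L_0,\bar s]$. The induction hypothesis gives $Z(S)\le\delta_l^2S^2$. For $s\in(L_k,L_{k+1})$ with $s\le\bar s$, we use $\mu\le2$ and (8) to get
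$$Z'(s)\le-\mu\gamma_k-2w_l^2s\le-\mu(\gamma_k+w_l^2L_k)\le-\mu\delta_l\sqrt{Z(L_k)}\le-\mu\delta_l\sqrt{Z(s)} .$$
Thus $\sqrt Z$ decreases at rate at least $\mu\delta_l/2$. Since $\bar s-S\ge2S/\mu$,
$$\sqrt{Z(\bar s)}\le\delta_lS-\tfrac12\mu\delta_l(\bar s-S)\le0 .$$
This contradiction proves (9).

*Step 3.* Take $l=d$ in (9). As $w_d=0$ and $E>0$ on $\mathcal I$, we obtain $L_\infty\le q^dL_0$, which is (4). In particular, $x_k$ converges. For GGS we have $\gamma_k\le w_0^2|t_k|\to0$, so the limit solves the normal equations.

If $A$ has full column rank, the limit is $x_\star$. Then
$$\|z_k\|_1\le\min\{L_k,\ L_\infty-L_k\}\le L_\infty/2,$$
which gives (7).

Now put $S=3^lL_0$ and suppose that $E_k>w_l^2S^2$. If $L_k\ge S$, then $S\in\mathcal I$ and $E(S)\ge E_k>w_l^2S^2$, contrary to (9). Hence $L_k<S$, and (5) follows. In this case (1) also gives, for $i<k$,
$$E_{i+1}\le E_i-\frac{\gamma_i^2}{w_0^2}\le E_i-\frac{E_i^2}{w_0^2S^2},\qquad\text{so}\qquad\frac1{E_{i+1}}\ge\frac1{E_i}+\frac1{w_0^2S^2}.$$
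Together with $E_0\le w_0^2S^2$, this yields $E_k\le w_0^2S^2/(k+1)$. If instead $E_k\le w_l^2S^2$, then (6) is immediate. ∎

**Remark 1.** Let $x_0=0$. For full column rank, (7) gives $\mathrm{RES}\le n9^n/4$ at every iteration. For any rank, (4) shows that the $\ell_1$ norm of the computed solution is at most $3^d-1$ times the smallest $\ell_1$ norm of a least squares solution.

**Remark 2.** The proof does not use the rule for ties, so it covers the randomized variant suggested in [3, Remark 2]. For relaxation with $\omega_k\le\omega$, it gives (4) with 3 replaced by $1+2/(2-\omega)$. The same holds for (7) if $\omega_k\equiv\omega$.

By (3), GRCD satisfies (2) with $\mu=1/\sqrt2$ in the variables for which the columns are normalized. It therefore obeys (4) with base $1+2\sqrt2$ in the weighted norm $\sum_j\|A_{(j)}\|_2|x^{(j)}|$. The example in Section 2 shows that the weights cannot be dropped.

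**Remark 3.** With $l=d$, estimate (6) reads
$$\|A(x_k-x_\star)\|_2^2\le\frac{9^d\max_j\|A_{(j)}\|_2^2}{k+1}\,\|x_0-x_\star\|_1^2 . \tag{10}$$
The estimate is also useful for large rank. Suppose that $w_l\le\rho^lw_0$ for all $l$, with $\rho<1/3$. Choosing the least $l$ with $\rho^l\le(k+1)^{-1/2}$ gives
$$\|Az_k\|_2\le3w_0\|z_0\|_1\,(k+1)^{-\frac12+\frac{\log3}{2\log(1/\rho)}} .$$
This bound is independent of the dimension. For $\rho\le1/6$ it decays faster than the rate $k^{-0.182\ldots}$, which is optimal for general dictionaries [9, 10].

## 4 Worst-Case Examples

We give two families of examples. The first shows that the base 3 in Theorem 1 is optimal. The second gives growth exponential in the number of columns for matrices of full column rank.

As in the lower bounds for matching pursuit in [10, 13], the first family is built together with its sequence of residuals. In our construction, each added dimension nearly triples the error.

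**Theorem 2.** *For every $d\ge1$ there are a matrix $A$ with $d$ rows and an index $K$ with the following property. For $x_0=0$, $x_\star=e_1$ and $b=Ax_\star$, GGS meets no ties and stops after exactly $K+1$ steps, and*
$$\|x_K-x_\star\|_1>\frac{3^d}{432\,d^2},\qquad\|x_{K+1}\|_1>\frac{3^d}{432\,d^2}.$$

**Proof.** Let $P$ be the least integer with $3^P\ge4d$. Then $P\ge2$ and $3^P<12d$. If $d\le2P$, then $3^d/(432d^2)<1$, and we may take $A=I$ and $K=0$. So assume $N=d-2P\ge1$.

Decompose $\mathbb R^d$ orthogonally into planes $J_1,\dots,J_P$ and the lines spanned by unit vectors $u_1,\dots,u_N$. Set $J_{i+P}=J_i$, and let $\Pi$ be the orthogonal projector onto $J=J_1\oplus\dots\oplus J_P$.

*Step 1: one block of columns.* Fix $p\le N$ and a small $\theta>0$. Put $T=\lceil\theta^{-3}\rceil$ and $\beta=1/T$. In orthonormal coordinates on $J_p$, define
$$h_i=(-1)^i(\cos i\beta,\ \sin i\beta),\qquad v_i=u_p+\theta h_i,\qquad0\le i\le T .$$
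Let
$$c=\frac{v_i^Tv_{i+1}}{\|v_{i+1}\|_2^2}=\frac{1-\theta^2\cos\beta}{1+\theta^2},\qquad g=\frac{(1+\theta^2)(1-c^2)}{2\theta}.$$
The block consists of the columns
$$a_i=\frac{v_i-cv_{i+1}}{2\theta}\quad(0\le i<T),\qquad a_T=\frac{g\,v_T}{1+\theta^2}.$$
As $\theta\to0$, uniformly in $i$,
$$1-c\sim2\theta^2,\quad g\sim2\theta,\quad c^T\to0,\quad\|\Pi a_i\|_2\le1,\quad u_p^Ta_i=O(\theta). \tag{11}$$

We claim that
$$a_i^Tv_i=g,\qquad0\le a_i^Tv_l<g\quad(l\ne i). \tag{12}$$
The equality is immediate from the definitions. For $i=T$, the inequality holds because the $v_l$ are distinct, have equal norms, and have positive inner products. For $i<T$ and $j=l-i$,
$$2\theta\,a_i^Tv_l=1-c+(-1)^j\theta^2\big[\cos j\beta+c\cos(j-1)\beta\big].$$
All angles here lie in $[-1,1]$, so the bracket is positive. For even $j\ne0$, the bracket is strictly smaller than its value at $j=0$. For odd $j$, it is at most $\cos\beta+c=(1-c)/\theta^2$, so the right side lies in $[0,1-c)$, and $1-c<2\theta g$. This proves (12).

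Since $a_i\perp v_{i+1}$ for $i<T$, the step along $a_i$ maps the residual $v_i$ to $cv_{i+1}$ and has length $2\theta$. The step along $a_T$ maps $v_T$ to 0. Starting from $\alpha v_0$ with $\alpha>0$, the steps along $a_0,\dots,a_{T-1}$ thus have total length
$$2\theta\alpha\,\frac{1-c^T}{1-c}\sim\frac\alpha\theta . \tag{13}$$

*Step 2: chains of blocks.* For a matrix $(b,f_0,\dots,f_K)$, define
$$r_0=b,\qquad t_k=f_k^Tr_k/\|f_k\|_2^2,\qquad r_{k+1}=r_k-t_kf_k.$$
Suppose that $f_0,\dots,f_K$ are divided into $p$ consecutive blocks. The columns of a block other than its last one are called its *carriers*. We call the matrix a *$p$-chain* if the following conditions hold.

1. All columns lie in $J\oplus\operatorname{span}\{u_1,\dots,u_p\}$ and have norm less than $3/2$.
2. We have $r_{K+1}=0$. For $0\le k\le K$, the number $f_k^Tr_k$ strictly exceeds $\|\Pi r_k\|_2$, and it strictly exceeds $|a^Tr_k|$ for every other column $a$.
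3. Every carrier $f$ of block $i$ satisfies $\Pi f\in J_i$. Moreover, $\Pi f_K\in J_p$.

By condition 2, GGS selects $f_0,\dots,f_K$ in this order, with positive steps and without ties. Let $M_i$ be the sum of the steps along the carriers of block $i$. We show by induction on $p\le N$ that there are $p$-chains with $(M_1,\dots,M_p)$ arbitrarily close to the numbers defined by
$$\bar M_1=2,\qquad\bar M_p=2\sum_{\max\{0,\,p-P\}<i<p}\bar M_i\quad(p\ge2). \tag{14}$$

For $p=1$, take the block of Step 1 and $b=\alpha v_0$, where $\alpha=(1-\theta)g/(1+\theta^2)$. For small $\theta$ we have $|b^Tv_l|<g$ and $\|\Pi v_l\|_2=\theta<g$. By (11) and (12) this is a 1-chain, and $M_1\to2$ by (13).

Now fix a $(p-1)$-chain. Let $\mathcal C$ be the set of indices of the carriers in the blocks $i$ with $\max\{0,p-P\}<i<p$, and put $\Lambda=\sum_{k\in\mathcal C}t_k>0$. By condition 3, these carriers and $f_K$ are orthogonal to $J_p$. Take the block of Step 1 for the index $p$, keep $b$ unchanged, and set for $k<K$
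$$\hat f_k=\begin{cases}f_k-(1-\theta)g\,u_p,&k\in\mathcal C,\\ f_k,&k\notin\mathcal C.\end{cases}$$
Let $\hat t_k$ and $\hat r_k$ be the steps and residuals produced by these columns, used in order. They tend to $t_k$ and $r_k$ as $\theta\to0$. In particular, $\hat r_K\to r_K=t_Kf_K$, which is orthogonal to $J_p$. Also,
$$u_p^T\hat r_K=(1-\theta)g\sum_{k\in\mathcal C}\hat t_k.$$
It follows that
$$\alpha:=\frac{v_0^T\hat r_K}{1+\theta^2}=(2\Lambda+o(1))\,\theta . \tag{15}$$
Define
$$\hat f_K=(\hat r_K-\alpha v_0)/t_K .$$
Then $\hat f_K\to f_K$ and $\hat f_K\perp v_0$. So the step along $\hat f_K$ maps $\hat r_K$ exactly to $\alpha v_0$. Finally, append $a_0,\dots,a_T$ as block $p$.

For small $\theta$, conditions 1 and 3 hold and the final residual is zero. It remains to check the inequalities in condition 2.

At the steps $k\le K$, the finitely many old strict inequalities persist by continuity. For the new columns, (11) gives $|a_i^T\hat r_k|\le\|\Pi\hat r_k\|_2+O(\theta)$ uniformly in $i$. This is less than $\hat f_k^T\hat r_k$ for small $\theta$.

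At the later steps, the residual is a positive multiple of some $v_l$, and $\|\Pi v_l\|_2=\theta<g$. By (12), we need only show that $|a^Tv_l|<g$ for each old column $a$. There are three cases.

- If $a=\hat f_k$ with $k\in\mathcal C$, then $a\perp J_p$, so $|a^Tv_l|=(1-\theta)g$.
- If $a=\hat f_K$, then $a^Tv_l=\theta\,a^T(h_l-h_0)=o(\theta)$ uniformly in $l$, because $\hat f_K\to f_K\perp J_p$.
- Otherwise $a\perp u_p$, so $|a^Tv_l|\le3\theta/2$.

Since $g\sim2\theta$, we obtain a $p$-chain for small $\theta$. As $\theta\to0$, the sums $M_1,\dots,M_{p-1}$ tend to their former values, and $M_p\to2\Lambda$ by (13) and (15). This completes the induction.

*Step 3: the recurrence.* Let $S_p=\bar M_1+\dots+\bar M_p$, with $S_p=0$ for $p\le0$. By (14), $S_1=2$ and $S_p=3S_{p-1}-2S_{p-P}$ for $p\ge2$. Hence $S_p\le2\cdot3^{p-1}$, and therefore
$$\frac{S_p}{3^{p-1}}\ge\frac{S_{p-1}}{3^{p-2}}-\frac4{3^P}.$$
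Summing gives $S_N/3^{N-1}\ge2-4(N-1)/3^P>1$. So there is an $N$-chain with
$$M_1+\dots+M_N>3^{N-1}=3^{d-2P-1}>\frac{3^d}{432\,d^2}.$$
Each carrier is used exactly once, before step $K$, and the column $b$ is never used. Both assertions follow. ∎

**Remark 4.** The estimate (5) is also sharp up to a factor $O(l^2)$ among matrices of full column rank. To see this, append the rows $\varepsilon I$ to the matrix of Theorem 2, and keep $x_\star=e_1$ and $b=Ax_\star$. Then $w_d\le\varepsilon$. For small $\varepsilon$, the first $K$ selections are unchanged and $\|Az_K\|_2$ stays bounded away from zero. The hypothesis of (5) then holds with $l=d$, while $\|z_K\|_1>3^d/(432d^2)$.

**Remark 5.** The factor $9^d$ in (10) is optimal up to $O(d^4)$. In the last block of the construction, the residual after $i=\lfloor\theta^{-2}/4\rfloor$ steps is $\alpha c^iv_i$. At the corresponding iteration $k$, (11) and (15) give $(k+1)E_k\to\Lambda^2/\mathrm e$ as $\theta\to0$. Here $w_0<3/2$ and $\|z_0\|_1=1$, and $2\Lambda$ can be taken arbitrarily close to $S_N-S_{N-1}\ge3^{N-2}$.

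The matrices above have far more than $d$ columns. To measure growth by the number of unknowns, let $G_n(\omega)$ be the supremum of $\|z_k\|_1/\|z_0\|_1$ for the method with $\omega_k\equiv\omega$. The supremum is taken over all matrices with $n$ linearly independent columns, all $b$, all $x_0\ne x_\star$ and all $k$.

**Theorem 3.** *For $n\ge3$,*
$$2^{n-2}\le G_n(1)\le\tfrac12\,3^n,\qquad\lim_{\omega\to0}G_n(\omega)=2^{n-1}.$$
*Moreover, there is a nonsingular system of order $n$, with all column norms in $[1,3]$, on which GGS started from $x_0=0$ reaches $\mathrm{RES}>4^{n-1}/10$.*

**Proof.** Theorem 1 and Remark 2 give $G_n(\omega)\le\frac12\big(1+\frac2{2-\omega}\big)^n$. Only the lower bounds remain.

*Step 1: short steps.* Fix $p\ge2$, $\delta\in(0,1]$ and $\varepsilon>0$. In $\mathbb R^p$ let
$$\phi_l=e_1+\dots+e_l-(1+\delta)e_{l+1}\quad(1\le l<p),\qquad\phi_p=e_1 .$$
These vectors are linearly independent. Let $\zeta_\delta$ be the solution of $\zeta^{(1)}=1$ and $\phi_l^T\zeta=0$ for $l<p$. As $\delta\to0$,
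$$\zeta_\delta\to\zeta_0=(1,1,2,4,\dots,2^{p-2})^T,\qquad\|\zeta_0\|_1=2^{p-1}.$$

Let $B$ have rows $\eta_l\phi_l^T$, and let $B_l$ consist of its first $l$ rows. Let $\kappa_l>0$, depending only on $B_l$, satisfy $\|B_l^Ty\|_\infty\ge\kappa_l\|y\|_2$ for all $y$. Choose the positive numbers $\eta_1=1,\tau_1,\eta_2,\tau_2,\dots,\eta_p$ in this order, so that both sequences decrease and
$$\tau_l\le\varepsilon\min\Big\{\eta_l,\frac{\delta\kappa_l}{16p}\Big\},\qquad4p\,3^p\eta_{l+1}^2\le\frac\delta{16}\kappa_l\tau_l . \tag{16}$$
Consider any relaxed run on $B$ with $z_0=e_1$, $0<\omega_k\le\delta/4$ and $Bz_k\to0$, with ties broken arbitrarily. We claim that some iterate satisfies
$$|z_k^{(1)}-1|\le\varepsilon,\qquad|\phi_l^Tz_k|\le\varepsilon\quad(l<p). \tag{17}$$

Put $k_0=0$. For $1\le l<p$, let $k_l$ be the first $k$ with $\|B_lz_k\|_2\le\tau_l$. These indices are finite and nondecreasing. For $k_{l-1}\le k<k_l$, write
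$$B^TBz_k=\xi+\sigma\phi_l+\chi,\qquad\xi=B_{l-1}^TB_{l-1}z_k,\qquad\sigma=\eta_l^2\phi_l^Tz_k .$$
Here $\xi=0$ if $l=1$, and $\chi$ is the contribution of the rows after the $l$th. By Remark 2, $\|z_k\|_1\le3^p$. Using (16) and $\|B_lz_k\|_2>\tau_l$, we get
$$\|\chi\|_\infty\le4p\,3^p\eta_{l+1}^2\le\frac\delta{16}\|\xi+\sigma\phi_l\|_\infty\le\frac\delta{16}\big(\gamma_k+\|\chi\|_\infty\big).$$
Thus $\|\chi\|_\infty\le\delta\gamma_k/8$.

The vector $\xi$ is supported on the first $l$ coordinates, so coordinate $l+1$ gives $(1+\delta)|\sigma|\le(1+\delta/8)\gamma_k$. Consequently,
$$|\sigma|+\|\chi\|_\infty\le(1-\delta/4)\gamma_k,\qquad\|\xi\|_\infty\le2\gamma_k .$$
If $j_k\le l$, the first of these inequalities implies $t_k\xi^{(j_k)}\ge\delta\gamma_k|t_k|/4$. This is impossible for $l=1$, so $z^{(1)}$ does not move before $k_1$.

For $l\ge2$ put $F_k=\|B_{l-1}z_k\|_2$, so that $\kappa_{l-1}F_k\le2\gamma_k$. A step with $j_k\le l$ gives
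$$F_k^2-F_{k+1}^2\ge2t_k\xi^{(j_k)}-t_k^2\|B_{(j_k)}\|_2^2\ge\Big(\frac\delta2-\omega_k\Big)\gamma_k|t_k|\ge\frac{\delta\kappa_{l-1}}8F_k|t_k| .$$
Hence $F_k-F_{k+1}\ge\delta\kappa_{l-1}|t_k|/16$. A step with $j_k>l$ changes neither $F_k$ nor $z_k^{(1)}$. Between $k_{l-1}$ and $k_l$, the first coordinate therefore moves by at most $16\tau_{l-1}/(\delta\kappa_{l-1})\le\varepsilon/p$. At $k=k_{p-1}$ we also have $|\phi_l^Tz_k|\le\tau_{p-1}/\eta_l\le\varepsilon$ for $l<p$. This proves (17).

Taking $\varepsilon$ small, we can make such an iterate arbitrarily close to $\zeta_\delta$. With $p=n$ and $\delta=4\omega\le1$, we get $G_n(\omega)\ge\|\zeta_{4\omega}\|_1$, which tends to $2^{n-1}$ as $\omega\to0$.

*Step 2: exact steps.* Let $p=n-1$ and $D=\max_j\|B_{(j)}\|_2^2$. Choose $\nu>0$ with $\nu^2D\le\delta/4$, and set
$$A=\begin{pmatrix}3&\mathbf 1^T\\0&\nu B\end{pmatrix},\qquad x_\star=\begin{pmatrix}-1/3\\e_1\end{pmatrix},\qquad b=Ax_\star,\qquad x_0=0 .$$
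All column norms lie in $[1,3]$.

Suppose the current error has the form $(-\mathbf 1^Tz/3,\ z)$ with $z\ne0$, as it does initially. Then the first entry of the residual is zero. GGS selects a column $(1,\nu B_{(j)})$ for which $|B_{(j)}^TBz|$ is maximal, and takes the step
$$t=\frac{\nu^2B_{(j)}^TBz}{1+\nu^2\|B_{(j)}\|_2^2}.$$
On $z$, this is a relaxed step for $B$ with parameter at most $\nu^2D\le\delta/4$.

The first entry of the residual is now $-t$. The first column has correlation $3|t|$ with the residual, in absolute value. Every other column has correlation at most $(2+2\nu^2D)|t|<3|t|$. So GGS next selects the first column, which restores the stated form of the error without changing the updated $z$.

The even iterates thus follow a run of the kind treated in Step 1, and $Bz\to0$ by Theorem 1. For small $\delta$ and $\varepsilon$, the error comes arbitrarily close to $(-2^{n-2}/3,\ \zeta_0)$. The $\ell_1$ norm of this vector is $2^{n-2}\|x_\star\|_1$, and its squared Euclidean norm is $\frac{4^{n-1}+6}{10}\|x_\star\|_2^2$. ∎

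**Remark 6.** Theorems 1 and 2 determine the base of the growth factor in terms of the rank. Theorem 3 determines the growth factor itself for full column rank as $\omega\to0$. We have not determined the base for $G_n(1)$, which lies between 2 and 3. Since $\mathrm{RES}\le\operatorname{cond}(A)^2$, large values of RES require ill-conditioning, so they cannot occur for the well-conditioned random matrices tested in [3].
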